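# The Price of Variance Awareness in Two-Action Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-aware algorithms for generalized linear bandits have leading regret $\widetilde O(d\sqrt\Lambda)$, where $\Lambda$ is the total noise variance of the played actions. With two predetermined actions per round, the factor $d$ drops to $\sqrt d$ if the link is linear, or if $\Lambda$ is replaced by the horizon $T$. We show that this improvement is impossible when a nonlinear link and variance awareness are combined. For every $\alpha>0$, large $d$ and polynomially long horizons, there is a known link with slope ratio at most $2$ for which no algorithm guarantees regret $d^{5/6-\alpha}\sqrt\Lambda+\sqrt T/1000$. If continuous learning with errors (CLWE) is hard, the exponent $5/6$ becomes $1$ for polynomial-time algorithms. The hard instances have Gaussian noise with action-dependent variance and no corruption. For finite predetermined decision sets, independent uncorrupted noise and slope ratio $1+\rho$, we also attain leading regret $\widetilde O((\sqrt d+\rho d)\sqrt\Lambda)$. Under CLWE, this determines the optimal polynomial-time exponent of $d$ when $\rho=d^{-a}$, for every $a\ge0$.

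## 1 INTRODUCTION

In a generalized linear bandit, an action $\phi\in\mathbb R^d$ has mean reward $f(\langle\phi,\theta^*\rangle)$ for a known link $f$. Yu et al. [2025] proposed GAdaOFUL, an algorithm based on a convex loss that tolerates heavy-tailed noise and corrupted rewards. Of the link it requires only $0<k\le f'\le K$. Its leading regret term is $\widetilde O((K/k)\,d\sqrt\Lambda)$, where $\Lambda=\sum_t\nu_t^2$ is the total variance of the played actions. For bounded $K/k$ this equals the rate for linear bandits, so nonlinearity appears to be free.

The factor $d$ is necessary for very large decision sets. Applications often have few actions per round, and three facts suggest that $\sqrt d$ should then suffice.

- **Linear links:** On finite predetermined decision sets, layered elimination has regret $\widetilde O(\sqrt{dT})$ [Auer, 2002, Chu et al., 2011]. Variance weighting turns this into a leading term $\widetilde O(\sqrt{d\Lambda})$.
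- **Worst-case variance:** With two actions, bounded rewards and bounded $K/k$, SquareCB has regret $\widetilde O(\sqrt{dT})$ for nonlinear links too [Foster and Rakhlin, 2020].
- **Existing lower bounds:** For two predetermined actions, the strongest variance-dependent lower bound we know is $\Omega(\sqrt{d\Lambda})$ [Jia et al., 2024].

This paper asks whether the first two guarantees can be combined. They cannot, even when the link is almost linear.

**Our Contributions.** Let $K/k\le1+\rho$. We prove three results, which Table 1 compares with earlier work.

- **A lower bound for all algorithms.** Suppose $d^{-1/3+\alpha}\le\rho\le1$ and $T$ is at least a large power of $d$. With two actions per round, any bound $\Gamma\sqrt\Lambda+A$ has $\Gamma\ge\rho d^{5/6-\alpha}$ or $A\ge\sqrt T/1000$. This holds even if all decision sets and variances are announced in advance.
- **A tight lower bound for efficient algorithms.** Assuming CLWE is hard, the coefficient becomes $\rho d^{1-\alpha}$ for polynomial-time algorithms, where $\rho=d^{-a}$ and $a<1/2$. Thus, for any constant slope ratio above one, the exponent of $d$ in GAdaOFUL's leading term cannot be improved efficiently, even with two actions.
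- **A matching upper bound.** The coefficient $\widetilde O(\sqrt d+\rho d)$ is attainable for finite predetermined decision sets and independent, uncorrupted, finite-variance noise.

Both lower bounds make a known link imitate an unknown misspecification. The link has a small periodic ripple, and the instance hides where on the ripple each action lands. We hide this phase statistically with a lattice prior, and computationally with CLWE.

**Table 1:** Leading regret terms. Theorems 1 and 2 hold for any fixed small $\alpha>0$, in the ranges stated in Section 4.

| Source | Model | Actions per round | Bound |
|---|---|---|---|
| Yu et al. [2025] | GLM | any | $\widetilde O((1+\rho)d\sqrt\Lambda)$ |
| Foster and Rakhlin [2020] | GLM, $\rho=O(1)$ | 2 | $\widetilde O(\sqrt{dT})$ |
| He and Gu [2025] | linear | hypercube | $\widetilde\Omega(d\sqrt\Lambda)$ |
| Jia et al. [2024] | eluder dimension $d$ | 2 | $\Omega(\sqrt{d\Lambda})$ |
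| Theorem 1 | GLM | 2 | $\Omega(\rho d^{5/6-\alpha}\sqrt\Lambda)$ |
| Theorem 2 (polynomial time, CLWE) | GLM | 2 | $\Omega(\rho d^{1-\alpha}\sqrt\Lambda)$ |
| Theorem 3 (independent noise) | GLM | polynomially many | $\widetilde O((\sqrt d+\rho d)\sqrt\Lambda)$ |

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $\mathbf 1$ for the all-ones vector. The order $\preceq$ is the positive semidefinite order. Asymptotic notation refers to $d\to\infty$.

**Problem Setting and Model Assumptions.** In round $t\le T$, the learner picks $\phi_t$ from a finite set $D_t\subset\mathbb R^d$. It observes

$$y_t=f(\langle\phi_t,\theta^*\rangle)+\epsilon_t(\phi_t)$$

and the variance $\nu_t^2$ of the centered noise $\epsilon_t(\phi_t)$. Actions have norm at most $L$, and $\|\theta^*\|\le B$. An instance is *oblivious* if the decision sets and noise distributions are fixed in advance and the noise is independent across rounds. We set

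$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\max_{\phi\in D_t}f(\langle\phi,\theta^*\rangle)-f(\langle\phi_t,\theta^*\rangle)\Big],\qquad \Lambda=\sum_{t=1}^T\nu_t^2.$$

**Variance-Aware Guarantees.** Let $\mathcal I(f,d,T)$ be the class of oblivious instances with link $f$, $L=B=1$, $|D_t|\le2$, and Gaussian noise of variance $0$ or $1$. It lies within the model of Yu et al. [2025]. An algorithm has a *$(\Gamma,A)$-guarantee* on this class if, on each instance,

$$\mathbb P\big(\mathrm{Reg}(T)\le\Gamma\sqrt\Lambda+A\big)\ge0.9.$$

For constant $k$ and $K$, GAdaOFUL has such a guarantee with $\Gamma,A=\widetilde O(d)$.

**Continuous Learning with Errors.** Draw a secret unit vector $\omega\in\mathbb R^\ell$ uniformly. A CLWE sample is

$$\big(g,\ \sqrt\ell\,\langle g,\omega\rangle+\eta e \bmod 1\big),\qquad g\sim\mathcal N(0,I_\ell),\quad e\sim\mathcal N(0,1).$$

**Assumption 1.** *Let $\eta=\ell^{-c}$ for any constant $c>0$. No polynomial-time algorithm distinguishes, with constant advantage, polynomially many CLWE samples from samples whose labels are independent and uniform.*

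Bruna et al. [2021] derive this hardness from the quantum hardness of approximating worst-case lattice problems within polynomial factors. We use the customary real-arithmetic convention. Only Theorem 2 and Corollary 1 need Assumption 1.

## 3 THE HARD INSTANCES

**Blocks.** Let $T\ge d^{12}$, $1\le m\le d^2$ and $\Delta\ge1$. Choose an integer $N\in[T/(6m),T/(3m)]$ and put

$$\nu^2=\frac{18000\,\Delta^2N}{m},\qquad M=\frac N{\nu^2}=\frac m{18000\,\Delta^2}. \tag{1}$$

The first $3mN$ rounds form $m$ blocks of length $3N$. Each such round offers a *safe* action with noiseless reward $2\Delta$ and a *risky* action with reward distribution $\mathcal N(\mu_t,\nu^2)$. Later rounds offer only the safe action.

We use random instances $I_0,\dots,I_m$ with a common link $F$. Each comes with *surrogate means* $\tilde\mu_t$. A realization of $I_j$ is *good* if:

- all actions and the parameter have norm at most $d^2$, and $|\tilde\mu_t|\le\Delta$ for all $t$;
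- outside block $j$, we have $|\mu_t|\le\Delta$ and $|\mu_t-\tilde\mu_t|\le1/(100\sqrt M)$;
- inside block $j$, we have $3\Delta\le\mu_t\le5\Delta$.

There is no block $0$. Since $\nu\ge d^4$, dividing actions and parameter by $\sqrt\nu$ and rewards by $\nu$ maps a good realization into $\mathcal I(f,d,T)$, where

$$f(x)=F(\nu x)/\nu. \tag{2}$$

This rescaling preserves the range of slopes.

Fix an algorithm. Let $P_j$ be the law of its interaction with $I_j$. Let $\tilde P_j$ be the law when the decision sets are unchanged but $\tilde\mu_t$ replaces $\mu_t$. Let $E_j$ be the event that it makes at most $N$ risky plays in total and at most $20N/m$ in block $j$.

**Lemma 1.** *Suppose each $I_j$ is good with probability at least $0.99$, and*

$$\frac1m\sum_{j=1}^m\tilde P_j(E_j)\ \ge\ \frac1m\sum_{j=1}^m\tilde P_0(E_j)-0.1. \tag{3}$$

*Then the algorithm has no $(\sqrt m/1000,\sqrt T/1000)$-guarantee on $\mathcal I(f,d,T)$.*

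**Remark 1.** Take the identity link, $\Delta=1$, safe action $(2,0)$, and risky action $(0,e_i)$ in block $i$. Use the parameter $(1,0)$ in $I_0$ and $(1,4e_j)$ in $I_j$, with $\tilde\mu_t=0$. Then $m=d-1$, and Lemma 1 recovers the known $\sqrt d$ bound. The next two constructions fit far more than $d$ blocks into dimension $d$. Unused coordinates are set to zero.

**The lattice instance.** Given $\alpha$ and $\rho$, fix an even integer $n\ge20/\alpha$. Set $\tau=\log d$ and $r=\lfloor(d/3)^{1/n}\rfloor$. Let $b$ be the largest power of two with $rb^3\le d/3$.

Choose a smooth $1$-periodic function $\Psi$ with $|\Psi'|\le1/3$ and $\Psi(p)=c_np^n$ on $[-1/4,1/4]$, where $c_n\in(0,1]$ depends only on $n$. Define $F$ as the inverse of $x\mapsto x+\rho\Psi(x)$. Its slope ratio is at most $(3+\rho)/(3-\rho)\le1+\rho$, and $|F(x)-x|\le1$. Put

$$\Delta=\frac{\rho c_n}4\Big(\frac{\sqrt r}{4\tau}\Big)^n,\qquad m=\lfloor\Delta^2b^2d^{-\alpha/2}\rfloor.$$

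For large $d$, Hoeffding's inequality gives $u_1,\dots,u_m\in\{\pm1\}^r$ with $|\langle u_i,u_j\rangle|\le\tau\sqrt r$ for $i\ne j$. Define $s_0=0$, $s_j=u_j/(4\tau\sqrt r)$ and $p_{ij}=\langle u_i,s_j\rangle$. Then $|p_{ij}|\le1/4$ for $i\ne j$, while $\rho c_np_{jj}^n=4\Delta$.

Let $W=[b]\times\mathbb F_{b^2}$, and fix distinct $a_1,\dots,a_b\in\mathbb F_{b^2}$. Each polynomial $g$ over this field of degree less than $n$ defines a vector

$$z=\sum_{l=1}^be_{(l,g(a_l))}\in\mathbb R^W.$$

Take $N$ to be a multiple of $b^{2n}$. In each block, let $z_t$ run through all these polynomials equally often. For round $t$ in block $i$, set $\zeta_t=u_i\otimes z_t$. Instance $I_j$ is

$$\text{safe}=(F^{-1}(2\Delta),0,0),\qquad \text{risky}=(0,u_i^{\otimes n},\zeta_t),\qquad\theta^*=(1,\rho c_ns_j^{\otimes n},\xi).$$

Here $\xi$ is drawn from the coset $\delta_j+\mathbb Z^{[r]\times W}$, with $\delta_j=s_j\otimes\mathbf 1/b$, with probability proportional to $e^{-\|\xi\|^2/(2\tau^2)}$. The surrogate mean is $\tilde\mu_t=\langle\zeta_t,\xi\rangle$.

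The vector $\zeta_t$ is integral and $\langle z_t,\mathbf 1\rangle=b$, so $\tilde\mu_t\in p_{ij}+\mathbb Z$. For $i\ne j$, the link therefore cancels the tensor term exactly:

$$\mu_t=F(\tilde\mu_t+\rho c_np_{ij}^n)=F(\tilde\mu_t+\rho\Psi(\tilde\mu_t))=\tilde\mu_t. \tag{4}$$

For $i=j$, we have $\mu_t=F(\tilde\mu_t+4\Delta)$.

**The pseudorandom instance.** Now let $F(x)=x+\frac\rho{6\pi}\sin(2\pi x)$, whose slopes lie in $[1-\rho/3,1+\rho/3]$. Set

$$w=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad\ell=\lceil d^\alpha\rceil,\quad\eta=\ell^{-2/\alpha},\quad\Delta=\Big\lfloor\frac{\rho\sqrt w}{24\pi\log d}\Big\rfloor,\quad m=\Big\lfloor\frac{\Delta^2w}{\ell\log^2d}\Big\rfloor.$$

Draw $u_1,\dots,u_m$ independently and uniformly from $\{\pm w^{-1/2}\}^w$. Set $u_0=0$ and $c_{ij}=4\Delta\langle u_i,u_j\rangle$. Let $p_{ij}\in[-1/4,1/4]$ solve

$$\frac\rho{6\pi}\sin(2\pi p_{ij})=-c_{ij}, \tag{5}$$

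and take $p_{ij}=0$ if there is no solution.

Independently draw $\xi\sim\mathcal N(0,\frac{4\ell}wI_w)$, $\zeta_t\sim\mathcal N(0,I_w)$ and $e_t\sim\mathcal N(0,1)$. For round $t$ in block $i$, instance $I_j$ uses

$$o_t=\big(p_{ij}-c_{ij}-\langle\zeta_t,\xi\rangle-\eta e_t\big)\bmod1, \tag{6}$$

$$\text{safe}=(2\Delta,0,0),\qquad\text{risky}=(o_t,u_i,\zeta_t),\qquad\theta^*=(1,4\Delta u_j,\xi).$$

The surrogate mean is $\tilde\mu_t=o_t+\langle\zeta_t,\xi\rangle$. All these draws precede the first round, so each realization is oblivious.

## 4 REGRET ANALYSIS

### 4.1 ARBITRARY ALGORITHMS

**Theorem 1.** *For each $\alpha\in(0,1/3)$ there are constants $d_0$ and $c$ with the following property. Let $d\ge d_0$, $T\ge d^c$ and $d^{-1/3+\alpha}\le\rho\le1$. There is a smooth link $f$ with slopes in $[3/4,3/2]$ and slope ratio at most $1+\rho$ such that no algorithm has a*

$$\big(\rho\,d^{5/6-\alpha},\ \sqrt T/1000\big)\text{-guarantee}$$

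*on $\mathcal I(f,d,T)$. This remains true if all decision sets and variances are given in advance.*

The horizon can be arbitrarily large. Hence no additive term of the form $\mathrm{poly}(d,\log T)$ can compensate for a smaller leading coefficient.

**Remark 2.** With unit noise variance, the link depends on $T$ through (2), and its second derivative is not bounded uniformly in $T$. Before rescaling, for constant $\rho$, the same proof uses one fixed smooth link $F$. In that form, $L=B=d^2$ and the noise variance grows with $T$.

### 4.2 POLYNOMIAL-TIME ALGORITHMS

**Theorem 2.** *Suppose Assumption 1 holds. Fix $a\in[0,1/2)$ and $0<\alpha<1/2-a$, and let $\rho=d^{-a}$ and $T=d^{12}$. For a suitable polynomially bounded $\nu=\nu(d)$, let*

$$f(x)=x+\frac\rho{6\pi\nu}\sin(2\pi\nu x).$$

*No polynomial-time algorithm has a $(\rho\,d^{1-\alpha},\sqrt T/1000)$-guarantee on $\mathcal I(f,d,T)$ for all large $d$.*

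The next theorem matches this bound. Its algorithm is given in Appendix D.

**Theorem 3.** *Let $\rho=K/k-1$. On oblivious instances with $|D_t|\le D$ and finite-variance noise, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)=\widetilde O\big((\sqrt d+\rho d)\sqrt\Lambda+dKLB\big).$$

*The hidden factors are polylogarithmic in $d$, $T$, $D$, $K/k$ and $1/\delta$.*

**Corollary 1.** *Suppose Assumption 1 holds, and let $\rho=d^{-a}$ with $a\ge0$ and $T=d^{12}$. Consider polynomial-time algorithms that must handle every known link with slopes in $[1-\rho/3,1+\rho/3]$. The infimum of the exponents $\gamma$ for which a $(d^\gamma,\sqrt T/1000)$-guarantee is attainable for all large $d$ is $\max\{1/2,1-a\}$.*

This follows from Theorems 2 and 3 and Remark 1. For efficient algorithms, the linear rate therefore survives exactly up to slope ratio $1+d^{-1/2+o(1)}$.

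**Comparison with previous works.** He and Gu [2025] obtain the coefficient $d$ using hypercube decision sets. Kim et al. [2026] prove a local lower bound of the same order for self-concordant links. Neither result addresses decision sets of bounded size. Jin [2026] proves $\Omega(D^{1/4}\sqrt{dT})$ for adaptively chosen sets of $D\le d$ actions, which gives no polynomial gain at $D=2$.

On the positive side, Li et al. [2017] obtain a $\sqrt d$ coefficient for finite-armed generalized linear bandits, assuming stochastic contexts and a bounded second derivative. The upper bound of Jia et al. [2024] gives a leading term $\widetilde O(\sqrt{d\Lambda})$ when both actions share a variance announced in advance. Action-dependent variance is thus essential to our lower bounds.

Several of our tools are borrowed.

- Forcing a learner to test every risky context follows the approach of Jia et al. [2024].
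- Amplifying misspecification by $\sqrt d$ with nearly orthogonal vectors is due to Du et al. [2020] and Lattimore et al. [2020]. The tensor-power device appears in Alon [2009].
- Discrete Gaussian smoothing is from Micciancio and Regev [2007]. The diagonal domination in Lemma 2 is dual to the rounding argument of Charikar and Wirth [2004].
- Song et al. [2021] used CLWE for periodic neurons, which are not monotone. Splitting a Gaussian to simulate leakage about a secret is familiar from Brakerski and Döttling [2020].
- Algorithm 1 combines the layers of Auer [2002], medians as in Xue et al. [2020], and an integral loss as in Yu et al. [2025].

### 4.3 PROOF SKETCH

Lemma 1 gives a coefficient of order $\sqrt m\approx\Delta\sqrt M$. In both constructions $\Delta\approx\rho\sqrt d$. The task is to make the total precision $M$ large while keeping the phase hidden.

**Proof of Theorem 1.** Each risky action involves about $b$ lattice coordinates, each shifted by about $1/b$. A learner that spreads its plays evenly needs precision $d/b$ to see the lattice at all. A learner that concentrates on a few coordinates needs precision $b^2$ to see their shift. Taking $b\approx d^{1/3}$ allows $M\approx d^{2/3}$, so $\sqrt m\approx\rho d^{5/6}$.

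To handle every adaptive strategy, we split the coordinates into heavily and lightly measured ones separately for each transcript. We then compare likelihoods pointwise with a third prior, halfway between the two under test.

**Proof of Theorem 2.** The offsets (6) are shifted CLWE labels, so they look uniform for every $j$. The rewards also depend on the secret. For $M\approx d/\ell$, however, all adaptively requested rewards can be simulated from one noisy copy of $\xi$. The reduction can manufacture that copy, which gives $\sqrt m\approx\rho d/\sqrt\ell$.

## 5 CONCLUSIONS AND DISCUSSIONS

With two predetermined actions, nonlinearity and variance awareness each permit a $\sqrt d$ coefficient, but together they require a polynomially larger one. Under CLWE, the coefficient of GAdaOFUL has the best exponent available to efficient algorithms. Two questions remain.

- For unrestricted algorithms and constant slope ratio, we place the exponent between $5/6$ and $1$ but do not determine it.
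- Theorem 3 assumes independent noise and no corruption. We do not know whether it extends to the martingale noise and adaptive corruption allowed by Yu et al. [2025].

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 2009.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

Z. Brakerski and N. Döttling. Hardness of LWE on general entropic distributions. *EUROCRYPT*, 2020.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

M. Charikar and A. Wirth. Maximizing quadratic programs: Extending Grothendieck's inequality. *FOCS*, 2004.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

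K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

J. He and Q. Gu. Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020, 2025.

Z. Jia, J. Qian, A. Rakhlin, and C.-Y. Wei. How does variance shape the regret in contextual bandits? *NeurIPS*, 2024.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

S. Kim, J. Lee, and S.-Y. Yun. A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971, 2026.

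T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

L. Li, Y. Lu, and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 2007.

M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

B. Xue, G. Wang, Y. Wang, and L. Zhang. Nearly optimal regret for stochastic linear bandits with heavy-tailed payoffs. *IJCAI*, 2020.

Q. Yu, E. Baek, X. Li, and Q. Sun. Corruption-robust variance-aware algorithms for generalized linear bandits under heavy-tailed rewards. *UAI*, 2025.

# Appendix

## A PROOF OF LEMMA 1

Suppose the guarantee holds, and let $X$ be the number of risky plays. In the units before rescaling, on each good realization, with probability at least $0.9$,

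$$\mathrm{Reg}(T)\le\frac{\nu(\sqrt{mX}+\sqrt T)}{1000}\le\frac\Delta2\big(\sqrt{NX}+N\big). \tag{7}$$

The second inequality uses (1) and $T\le6mN$.

On a good realization of $I_0$, the regret is at least $\Delta X$, so (7) forces $X\le N$. When $X\le N$, at most $m/20$ blocks contain more than $20N/m$ risky plays. Hence

$$\frac1m\sum_jP_0(E_j)\ge0.95\cdot0.89\ge0.84.$$

Stop the interaction just before observing the reward of a play that violates $E_j$. Given a good realization of $I_j$, the chain rule bounds the KL divergence between the true and surrogate stopped interactions by

$$\frac N{2\nu^2}\cdot\frac1{10^4M}+\frac{20N}m\cdot\frac{(6\Delta)^2}{2\nu^2}=0.02005.$$

Pinsker's inequality, with $0.01$ added for bad realizations, gives $|P_j(E_j)-\tilde P_j(E_j)|\le0.12$. For $I_0$ only the first term appears, and $|P_0(E_j)-\tilde P_0(E_j)|\le0.02$. By (3), some $j\ge1$ has

$$P_j(E_j)\ge0.84-0.02-0.1-0.12=0.6.$$

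On a good realization of $I_j$, the event $E_j$ implies at least $2N$ safe plays in block $j$. The regret is then at least $2N\Delta$, while the right side of (7) is at most $N\Delta$. Thus $P_j(E_j)\le0.11$, a contradiction. ∎

## B PROOF OF THEOREM 1

Use the lattice instance with $T\ge d^{n+12}$. We have $m\le d^2$ and $T/(6m)\ge b^{2n}$, so a suitable $N$ exists. Moreover,

$$\Delta=\rho\,d^{1/2-o(1)},\qquad b=\Theta(d^{(1-1/n)/3}).$$

Hence $\sqrt m/1000\ge\rho d^{5/6-\alpha}$ for large $d$. It remains to check the hypotheses of Lemma 1. All $o(1)$ terms below are uniform in $\rho$, $T$, $j$ and the algorithm.

### B.1 THE INSTANCES ARE GOOD

For a shift $\delta$, let

$$Z(\delta)=\sum_{\xi\in\delta+\mathbb Z^{[r]\times W}}e^{-\|\xi\|^2/(2\tau^2)}.$$

Lemma 4 with $G=\tau^{-2}I$ gives $Z(\delta)=(1+o(1))Z(0)$ uniformly in $\delta$. Completing the square yields

$$\mathbb E\,e^{\langle v,\xi\rangle}=e^{\tau^2\|v\|^2/2}\,\frac{Z(\delta_j-\tau^2v)}{Z(\delta_j)}\le2e^{\tau^2\|v\|^2/2}.$$

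So $|\langle v,\xi\rangle|\le\tau^2\|v\|$ except with probability $4e^{-\tau^2/2}$. Apply this to the coordinate vectors and to the polynomially many distinct $\zeta_t$. With probability $1-o(1)$, all norms are at most $d^2$ and

$$|\tilde\mu_t|\le\tau^2\sqrt{rb}\le\tau^2d^{1/6+1/(2n)}\le\Delta-1.$$

The last step uses $\rho\ge d^{-1/3+\alpha}$. Together with (4) and $|F(x)-x|\le1$, this proves goodness.

### B.2 WHAT A LIMITED NUMBER OF PLAYS CAN MEASURE

For $S\subseteq[3mN]$, define

$$H_S=\tau^{-2}I+\nu^{-2}\sum_{t\in S}\zeta_t\zeta_t^\top.$$

**Lemma 2.** *For large $d$ and every $S$ with $|S|\le N$, there is a probability vector $\pi$ on $W$ such that*

$$H_S\preceq I_r\otimes G,\qquad G=4\tau^{-2}\big(I+b^{-2}\mathbf 1\mathbf 1^\top+b^2\operatorname{diag}(\pi)\big).$$

*Proof.* Let $z$ come from a uniformly random polynomial, and fix $v\in\mathbb R^W$. Then

$$\langle z,v\rangle=b^{-2}\langle\mathbf 1,v\rangle+\sum_{l=1}^bY_l,$$

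where the $Y_l$ are centered and $n$-wise independent. They satisfy $|Y_l|\le2\|v\|_\infty$ and $\sum_l\mathbb EY_l^2\le b^{-2}\|v\|^2$.

Put $h^2=b^{-2}\|v\|^2+4\|v\|_\infty^2$, so that $\sum_l\mathbb E|Y_l|^q\le h^q$ for all $q\ge2$. Expand $\mathbb E(\sum_lY_l)^n$ according to the partition of the $n$ factors by equal indices. A partition containing a singleton contributes zero. Every other partition contributes at most $h^n$, and there are at most $n^n$ partitions. Therefore

$$\big(\mathbb E|\langle z,v\rangle|^n\big)^{2/n}\le8n^2\big(b^{-4}\langle\mathbf 1,v\rangle^2+b^{-2}\|v\|^2+\|v\|_\infty^2\big).$$

Let $Q=r\nu^{-2}\sum_{t\in S}z_tz_t^\top$. The empirical distribution of all $3mN$ vectors $z_t$ is the distribution of $z$. Hölder's inequality gives

$$v^\top Qv\le rM(3m)^{2/n}\big(\mathbb E|\langle z,v\rangle|^n\big)^{2/n}.$$

Since $M\le b^2d^{-\alpha/2}$ and $r(3m)^{2/n}\le3d^{\alpha/4}$, for large $d$,

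$$\tau^3v^\top Qv\le\|v\|^2+b^{-2}\langle\mathbf 1,v\rangle^2+b^2\|v\|_\infty^2. \tag{8}$$

Set $R=\tau^3Q-I-b^{-2}\mathbf 1\mathbf 1^\top$. For $\Sigma\succeq0$, average (8) over $v\sim\mathcal N(0,\Sigma)$ to obtain

$$\operatorname{tr}(R\Sigma)\le b^2\,\mathbb E\|v\|_\infty^2\le4\tau b^2\max_x\Sigma_{xx}.$$

Here we used the Gaussian maximal inequality $\mathbb E\|v\|_\infty^2\le4\log(\sqrt2|W|)\max_x\Sigma_{xx}$. The minimax theorem now gives

$$\min_\pi\ \max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}\Big[\operatorname{tr}(R\Sigma)-4\tau b^2\sum_x\pi_x\Sigma_{xx}\Big]\le0.$$

Thus $R\preceq4\tau b^2\operatorname{diag}(\pi)$ for some $\pi$, and so $\tau^{-2}I+Q\preceq G$. Finally, $u_iu_i^\top\preceq rI_r$ implies $H_S\preceq I_r\otimes(\tau^{-2}I+Q)$. ∎

### B.3 THE SHIFT CANNOT BE DETECTED

**Lemma 3.** *Stop any algorithm before it observes its $(N+1)$-th risky reward. For every $j$, the laws of the stopped transcript under $\tilde P_0$ and $\tilde P_j$ have total variation distance $o(1)$.*

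*Proof.* Fix $S$ with $|S|\le N$, and take $\pi$ and $G$ from Lemma 2. Call $U=\{x:\pi_x>b^{-2}\}$ the heavy coordinates and $V=W\setminus U$ the light coordinates. Then $|U|\le b^2$.

*Heavy coordinates.* Let $\delta^U=s_j\otimes\mathbf 1_U/b$. We have $\|s_j\|^2=1/(16\tau^2)$ and $\mathbf 1_U^\top G\mathbf 1_U\le12b^2\tau^{-2}$. Hence

$$\|\delta^U\|_{H_S}^2\le\tau^{-4}. \tag{9}$$

*Light coordinates.* The principal submatrix $G_V$ satisfies $G_V\preceq8\tau^{-2}(I+b^{-2}\mathbf 1\mathbf 1^\top)$. The matrix in parentheses has eigenvalue $1$ on $\mathbf 1^\perp$ and at most $2b$ on $\mathbf 1$.

For $v\in\mathbb Z^V$, let $\bar v$ be its average and $c$ an integer nearest to $\bar v$. Then $|v_x-c|\le2|v_x-\bar v|$ and $|c|\le2|\bar v|$. Since $|V|\ge b^3-b^2\ge2b$,

$$v^\top G_V^{-1}v\ge\frac{\tau^2}8\Big(\|v-\bar v\mathbf 1\|^2+\frac{|V|\bar v^2}{2b}\Big)\ge\frac{\tau^2}{32}\big(\|v-c\mathbf 1\|^2+c^2\big).$$

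The map $v\mapsto(v-c\mathbf 1,c)$ is injective. Let $H_V$ be the principal submatrix of $H_S$ on $[r]\times V$. Using $H_V^{-1}\succeq I_r\otimes G_V^{-1}$ and $r(|V|+1)\le d$, we get

$$\sum_{v\in\mathbb Z^{[r]\times V}}e^{-2\pi^2v^\top H_V^{-1}v}\le\Big(\sum_{q\in\mathbb Z}e^{-\tau^2q^2/2}\Big)^d=1+o(1). \tag{10}$$

*Comparing likelihoods.* Fix the algorithm's internal randomness. A stopped transcript is $\mathsf t=(S,(y_t)_{t\in S})$, where $S$ is the set of risky plays. Define

$$\mathcal E(\xi)=\frac{\|\xi\|^2}{2\tau^2}+\sum_{t\in S}\frac{(y_t-\langle\zeta_t,\xi\rangle)^2}{2\nu^2},\qquad\Theta(\delta)=\sum_{\xi\in\delta+\mathbb Z^{[r]\times W}}e^{-\mathcal E(\xi)}.$$

The function $\mathcal E$ is quadratic with Hessian $H_S$. Under the prior with any shift $\delta$, the transcript has density

$$q_\delta(\mathsf t)=a(\mathsf t)\,\Theta(\delta)/Z(\delta).$$

The factor $a(\mathsf t)$ contains the Gaussian normalization and the indicator of consistency with the algorithm. It does not depend on $\delta$.

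In $\Theta$, sum over the light coordinates first, holding the heavy ones fixed. By Lemma 4 and (10), the inner sum is independent of the light shift up to a factor $1+o(1)$. Uniformly over transcripts,

$$\Theta(\delta_j)=(1+o(1))\Theta(\delta^U),\qquad\Theta(\delta_j/2)=(1+o(1))\Theta(\delta^U/2).$$

Because $\mathcal E$ is quadratic,

$$\tfrac12\mathcal E(\xi)+\tfrac12\mathcal E(\xi+\delta^U)=\mathcal E(\xi+\delta^U/2)+\tfrac18\|\delta^U\|_{H_S}^2.$$

Cauchy–Schwarz and (9) then give

$$\sqrt{\Theta(0)\Theta(\delta^U)}\ge e^{-\tau^{-4}/8}\,\Theta(\delta^U/2).$$

Combining these estimates with the estimate on $Z$, we obtain

$$\sqrt{q_0(\mathsf t)\,q_{\delta_j}(\mathsf t)}\ge(1-o(1))\,q_{\delta_j/2}(\mathsf t).$$

The transcript-dependent set $U$ no longer appears, and $q_{\delta_j/2}$ is a probability density. Integration shows that the Hellinger affinity of $q_0$ and $q_{\delta_j}$ is $1-o(1)$. Their total variation distance is therefore $o(1)$. Averaging over the internal randomness proves the lemma. ∎

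The stopped transcript determines $E_j$, so Lemma 3 implies (3). The decision sets and variances are the same in every realization, so announcing them reveals nothing. Lemma 1 now proves Theorem 1. ∎

## C PROOF OF THEOREM 2

Use the pseudorandom instance. Here $\Delta=d^{1/2-a-o(1)}$, $m\le d^2$ and $\sqrt m=\rho d^{1-\alpha/2-o(1)}$. It again suffices to check the hypotheses of Lemma 1.

**The instances are good.** With probability $1-o(1)$, the following hold for all $t$ and all $i\ne j$:

$$|\langle u_i,u_j\rangle|\le\frac{\log d}{\sqrt w},\quad|e_t|\le\log d,\quad\|\xi\|\le3\sqrt\ell,\quad\|\zeta_t\|\le d,\quad|\langle\zeta_t,\xi\rangle|\le3\sqrt\ell\log d.$$

On this event, (5) is solvable for $i\ne j$, the norm bounds hold, and $|\tilde\mu_t|\le\Delta-1$.

For $i\ne j$, the risky action has inner product $\tilde\mu_t+c_{ij}$ with $\theta^*$. By (6), this equals $p_{ij}-\eta e_t$ modulo $1$. Equation (5) then gives

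$$|\mu_t-\tilde\mu_t|\le\eta|e_t|\le d^{-2}\log d\le\frac1{100\sqrt M}.$$

For $i=j$, we have $\mu_t=F(\tilde\mu_t+4\Delta)\in[3\Delta,5\Delta]$.

**Plays carry bounded information.** Apply Lemma 5 with $x=2\sqrt{N\log T}$ and take a union bound over at most $T^N$ sets of size $N$. Since $N\ge w$, with probability $1-o(1)$ every $S$ with $|S|\le N$ satisfies

$$\nu^{-2}\sum_{t\in S}\zeta_t\zeta_t^\top\preceq M(\log^2d)\,I\preceq\frac w{8\ell}I. \tag{11}$$

**Simulation.** Given $3mN$ samples and an index $j$, we simulate $\tilde P_j$ in three steps, stopping before the $(N+1)$-th risky reward.

*Step 1: make the secret Gaussian.* Draw $R$ with the distribution of $\|\mathcal N(0,\frac{2\ell}wI_w)\|$. Abort if $R^2<\ell$, which has probability $o(1)$. Append $w-\ell$ fresh standard normal coordinates to each sample, and add $\sqrt{R^2-\ell}$ times the last one to its label. Apply one Haar-random rotation to all the vectors, and call the results $\zeta_t$.

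On CLWE input, the labels are now $\langle\zeta_t,\xi'\rangle+\eta e_t$ modulo $1$. Up to total variation $o(1)$, the secret $\xi'$ is $\mathcal N(0,\frac{2\ell}wI_w)$ and independent of all $\zeta_t$ and $e_t$.

*Step 2: create a noisy copy of the secret.* Draw an independent $\xi''\sim\mathcal N(0,\frac{2\ell}wI_w)$ and add $\langle\zeta_t,\xi''\rangle$ to each label. The secret becomes $\xi=\xi'+\xi''$, which has the required prior. The simulator knows

$$\hat\xi=2\xi''=\xi+(\xi''-\xi').$$

The difference $\xi''-\xi'$ is independent of $\xi$. Thus, given $\xi$ and the modified samples, $\hat\xi\sim\mathcal N(\xi,\Pi^{-1})$ with $\Pi=\frac w{4\ell}I$. Draw the $u_i$ and build the decision sets from the labels using (6).

*Step 3: answer plays.* Answer each safe play with $2\Delta$. For a risky play in round $t$, put $\Pi'=\Pi-\nu^{-2}\zeta_t\zeta_t^\top$. Abort unless $\Pi'\succ0$. By (11), this abort ever occurs with probability $o(1)$. Otherwise, using fresh Gaussian noise, set

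$$y=\langle\zeta_t,\hat\xi\rangle+\mathcal N(0,\nu^2-\zeta_t^\top\Pi^{-1}\zeta_t),\qquad v=\Pi\hat\xi-\nu^{-2}\zeta_ty.$$

Return the reward $o_t+y$, and replace $(\hat\xi,\Pi)$ by $(\Pi'^{-1}v,\Pi')$.

To verify this step, condition on $\xi$, the decision sets and the past rewards, and suppose $\hat\xi\sim\mathcal N(\xi,\Pi^{-1})$. Then $(y,v)$ is jointly Gaussian, with

$$y\sim\mathcal N(\langle\zeta_t,\xi\rangle,\nu^2),\qquad v\sim\mathcal N(\Pi'\xi,\Pi'),\qquad\operatorname{Cov}(v,y)=\zeta_t-\zeta_t=0.$$

The reward has the surrogate distribution. Given that reward, the new $\hat\xi$ is $\mathcal N(\xi,\Pi'^{-1})$. By induction, the simulation is correct up to total variation $o(1)$.

**The distinguisher.** Suppose a polynomial-time algorithm has the stated guarantee for all large $d$. By Lemma 1, it violates (3).

Draw $J$ uniformly from $[m]$ and toss a fair coin. On heads, simulate with index $0$ and accept if $E_J$ occurs. On tails, simulate with index $J$ and accept if $E_J$ does not occur. An abort counts as non-occurrence.

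On uniform labels, the offsets are independent and uniform whichever index is used. The acceptance probability is then exactly $1/2$. On CLWE input, the failure of (3) makes it at least $0.55-o(1)$. The running time is polynomial in $d$, and hence in $\ell$. This contradicts Assumption 1. ∎

## D PROOF OF THEOREM 3

Assume $T\ge2$, and extend $f$ linearly outside $[-LB,LB]$. Set

$$\lambda=(KB)^{-2},\quad\beta=6(1+\rho\sqrt d),\quad\bar s=\lceil\log_2T\rceil,\quad\gamma_s=2^{-s}KLB.$$

Let $J$ be the smallest odd integer at least $4\log(\bar sDT/\delta)$. Maintain buckets $(s,j)\in[\bar s]\times[J]$ of past rounds. For each bucket, summing over its rounds, define

$$H=\lambda I+\sum_t\frac{\phi_t\phi_t^\top}{\sigma_t^2},\qquad\mathcal L(\theta)=\frac{K\lambda}2\|\theta\|^2+\sum_t\frac1{\sigma_t^2}\int_0^{\langle\phi_t,\theta\rangle}(f(x)-y_t)\,dx.$$

From that bucket's data, compute $\hat\theta$ with $\|\nabla\mathcal L(\hat\theta)\|_{H^{-1}}\le1$. Since $kH\preceq\nabla^2\mathcal L\preceq KH$, preconditioned gradient descent does this efficiently.

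**Algorithm 1** (Layered elimination with medians). In round $t$, set $\mathcal A=D_t$. For $s=1,\dots,\bar s$:

1. If $\beta\|\phi\|_{H_{s,j}^{-1}}>\gamma_s$ for some $\phi\in\mathcal A$ and $j$, take the first such pair. Play $\phi$, store the round in bucket $(s,j)$ with $\sigma_t=\max\{\nu_t,\gamma_s/\beta\}$, and end the round.
2. Otherwise, put $\hat g(\phi)=K\operatorname{median}_j\langle\phi,\hat\theta_{s,j}\rangle$. Delete every $\phi$ with $\hat g(\phi)<\max_{\mathcal A}\hat g-2\gamma_s$.

If the loop finishes, play any remaining action and store nothing.

**Confidence bounds.** Give each level an independent copy of all noise variables, and use copy $s$ for rounds stored at level $s$. The level is chosen before the reward is observed, so the law of the interaction is unchanged. By induction on $t$, the rounds, actions and weights in level-$s$ buckets depend only on the copies below level $s$. Condition on those copies. The level-$s$ buckets then have fixed designs and independent noise.

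For one bucket, let $Y=\sum_t\sigma_t^{-2}\phi_t\epsilon_t(\phi_t)$. It is centered, with covariance at most $H$. By the mean value theorem,

$$\tilde H(\hat\theta-\theta^*)=Y+v,\qquad v=\nabla\mathcal L(\hat\theta)-K\lambda\theta^*,$$

where $kH\preceq\tilde H\preceq KH$ and $\|v\|_{H^{-1}}\le2$. Write $KH^{1/2}\tilde H^{-1}H^{1/2}=I+E$, so that $0\preceq E\preceq\rho I$. For any fixed $\phi$,

$$K|\langle\phi,\hat\theta-\theta^*\rangle|\le|\phi^\top H^{-1}Y|+\|\phi\|_{H^{-1}}\big(\rho\|Y\|_{H^{-1}}+2(1+\rho)\big).$$

By Markov's inequality for second moments, with probability at least $7/8$ both $|\phi^\top H^{-1}Y|\le4\|\phi\|_{H^{-1}}$ and $\|Y\|_{H^{-1}}\le4\sqrt d$. The right side is then at most $\beta\|\phi\|_{H^{-1}}$.

By Hoeffding's inequality, a majority of the buckets satisfy this bound except with probability $e^{-J/4}$. Take a union bound over $t$, $s$ and $\phi\in D_t$. With probability at least $1-\delta$, every estimate in step 2 is within $\gamma_s$ of $K\langle\phi,\theta^*\rangle$.

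**Regret.** On this event, an optimal action is never deleted, and every survivor of level $s$ has regret at most $4\gamma_s$. A round stored at level $s$ therefore costs at most $8\gamma_s$. All unstored rounds together cost at most $4KLB$.

Let $\kappa=d\log(1+4T^3\beta^2)$. Each stored round satisfies

$$\min\{1,\|\phi_t/\sigma_t\|_{H^{-1}}\}\ge\frac{\gamma_s}{\beta\sigma_t}.$$

Lemma 6 gives $\sum_t(\gamma_s/(\beta\sigma_t))^2\le2\kappa$ within each bucket. At most $2\kappa$ of its rounds have $\sigma_t=\gamma_s/\beta$. The others have $\sigma_t=\nu_t$. By Cauchy–Schwarz, they number at most $(\beta/\gamma_s)\sqrt{2\kappa\Lambda_{s,j}}$, where $\Lambda_{s,j}$ is the bucket's total variance. Summing over buckets and applying Cauchy–Schwarz again,

$$\mathrm{Reg}(T)\le8\beta\sqrt{2\kappa\bar sJ\Lambda}+(16\kappa J+4)KLB.\qquad∎$$

## E AUXILIARY LEMMAS

**Lemma 4** (Poisson summation; see Micciancio and Regev [2007]). *For a positive definite $p\times p$ matrix $G$ and any $c\in\mathbb R^p$,*

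$$\Big|\frac{\sqrt{\det G}}{(2\pi)^{p/2}}\sum_{x\in c+\mathbb Z^p}e^{-x^\top Gx/2}-1\Big|\le\sum_{v\in\mathbb Z^p\setminus\{0\}}e^{-2\pi^2v^\top G^{-1}v}.$$

**Lemma 5** (Davidson and Szarek [2001]). *An $N\times w$ matrix of independent standard normal entries has operator norm at most $\sqrt N+\sqrt w+x$ with probability at least $1-e^{-x^2/2}$.*

**Lemma 6** (Abbasi-Yadkori et al. [2011], Lemma 11). *Let $x_1,\dots,x_T\in\mathbb R^d$ have norm at most $R$, and let $H_t=\lambda I+\sum_{s\le t}x_sx_s^\top$. Then*

$$\sum_{t=1}^T\min\{1,\|x_t\|^2_{H_{t-1}^{-1}}\}\le2d\log\Big(1+\frac{TR^2}{d\lambda}\Big).$$
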